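\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.5in]{geometry}

\def\bx{\vec x}
\def\by{\vec y}
\def\bp{\vec p}

\numberwithin{theorem}{section}
\numberwithin{corollary}{section}

\title{From GARP to Karp: A Short Proof for Approximately Rational Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A bidder in a combinatorial auction may place bids that no valuation function explains exactly. For a quasilinear bidder with no budget constraint, Boodaghians and Vetta showed that the least possible additive error is the negative of the minimum cycle mean in a bidding graph. At this error, they also computed the individually rational valuation that is minimum on the bundles bid for and, given an upper bound on at least one such bundle, the maximum valuation. Their proof rests on the theory of shortest paths and on Karp's minimum mean cycle theorem. We give a short proof that assumes neither. We write down the valuation using Karp's recurrence. One chain of inequalities shows that it fits the bids, and a second produces a cycle that rules out any better fit. The formulas are classical; the simplification lies in how they are verified.
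\end{abstract}

\section{Introduction}

Revealed preference, which originates with Samuelson~\cite{Sam38}, asks what a consumer's choices disclose about her objectives. For finitely many observations the basic answer is due to Afriat~\cite{Afr67}. In the formulation of Varian~\cite{Var82}, the choices maximise a non-satiated utility function exactly when they obey the {\em generalized axiom of revealed preference} ({\sc garp}). Short proofs were later given by Fostel, Scarf and Todd~\cite{FST04} and by Teo and Vohra~\cite{TV03}. When utility is linear in money, the corresponding condition is the {\em cyclic monotonicity} of Rockafellar~\cite{Roc66}; see Rochet~\cite{Roc87} and Brown and Calsamiglia~\cite{BC07}.

This quasilinear case is the relevant one for auctions, where Ausubel, Cramton and Milgrom~\cite{ACM06} turned revealed preference into a constraint on bidding. Real bidders are not perfectly consistent, so it matters how nearly their bids can be explained. Boodaghians and Vetta~\cite{BV15} proved that the best additive error is determined by the minimum mean cycle of a {\em bidding graph}, and they computed the extreme valuations with that error. Allen and Rehbeck~\cite{AR20} use the same notion of error for welfare analysis, and obtain its optimal value by linear programming.

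\subsection{Our Results}

We give a simpler proof of the main result of~\cite{BV15}, which is stated there in three parts as Theorems 3.2--3.4. Take finitely many bids by a quasilinear bidder with no budget constraint, and let $\mu(G)$ be the minimum cycle mean of her bidding graph.
\begin{enumerate}
\item[(i)] An $\epsilon$-approximate valuation exists if and only if $\mu(G)\ge-\epsilon$.
\item[(ii)] For every such $\epsilon$, one of the individually rational $\epsilon$-approximate valuations is minimum on all the bundles bid for.
\item[(iii)] For every such $\epsilon$, given upper bounds on one or more of the bundles bid for, there is a maximum $\epsilon$-approximate valuation obeying them.
\end{enumerate}
Moreover, $\mu(G)$ and both valuations can be found in polynomial time.

The simplest proof known to us starts from the cycles. It finds $\mu(G)$ by Karp's theorem~\cite{Kar78}, subtracts it from every arc length, and then takes shortest path distances as values; see Schrijver~\cite[Chapter~8]{Sch03} for these tools. We start instead from an explicit error $\epsilon^*$ and an explicit valuation. That the valuation fits the bids is checked with no reference to paths or cycles. A cycle of mean $-\epsilon^*$ then appears among its tight constraints. These two checks replace the existence theorem for shortest paths, the correctness proof of a shortest path algorithm, and the proof of Karp's theorem. No outside result is used.

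The formulas involved are not new, and we give their sources in Section~\ref{sec:compare}. Also, the classical argument for (i) alone, with no algorithm, takes only a few lines, and we do not claim to shorten that fragment. Our claim concerns the full result, which here costs little more than the fragment does.

\section{Revealed Preference}

This section recalls the model of~\cite{BV15} and reduces it to a system of inequalities on the bundles bid for.

\subsection{Approximate Rationality in Combinatorial Auctions}

There are $n$ items and $T\ge1$ rounds. In round $t$ the bidder faces prices $\bp_t$ and bids for the bundle $\bx_t$. A {\em (virtual) valuation} is any real function $v$ on bundles. It is {\em $\epsilon$-approximate} if
\begin{equation}\label{eq:def}
 v(\bx_t)-\bp_t\cdot\bx_t \,\ge\, v(\by)-\bp_t\cdot\by-\epsilon
\end{equation}
for every round $t$ and bundle $\by$. It is {\em individually rational} if $v(\bx_t)\ge\bp_t\cdot\bx_t$ for every $t$.

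Let $X=\{\bx_1,\dots,\bx_T\}$ and $N=|X|$. Bundles may be repeated, so $N\le T$. Individual rationality says that $v\ge b$ on $X$, where
\begin{equation}\label{eq:b}
 b(\bx)=\max\{\bp_t\cdot\bx_t : \bx_t=\bx\}\enspace.
\end{equation}

\subsection{The Bidding Graph}

The {\em bidding graph} has an arc from each $\bx\in X$ to each bundle $\by$, of length
\[
 \ell_{\bx,\by}=\min\{\bp_t\cdot(\by-\bx) : \bx_t=\bx\}\enspace.
\]
Grouping the constraints (\ref{eq:def}) by the bundle bid for, we see that $v$ is $\epsilon$-approximate exactly when
\begin{equation}\label{eq:arc}
 v(\by)-\ell_{\bx,\by}-\epsilon \,\le\, v(\bx)
 \qquad\text{for every arc }(\bx,\by)\enspace.
\end{equation}
An arc is {\em tight} if equality holds. The {\em mean} $\mu(C)$ of a directed cycle $C$ is the average of its arc lengths, and $\mu(G)$ is the least mean of a cycle in the graph $G$.

A bundle $\by\notin X$ has no outgoing arc. So it lies on no cycle, and the constraints that involve it amount to
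\begin{equation}\label{eq:extend}
 v(\by)\,\le\,\min_t\,\{v(\bx_t)+\bp_t\cdot(\by-\bx_t)\}+\epsilon\enspace.
\end{equation}
Thus any solution of (\ref{eq:arc}) on $X$ extends to all bundles, and taking equality in (\ref{eq:extend}) gives its largest extension. From now on we restrict both the bidding graph and the valuations to $X$.

There are two ways to read (\ref{eq:def}). If $\by=\bx_t$ is allowed, then $\epsilon\ge0$ is forced and the graph has loops of length zero. If it is excluded, as in the discussion of negative $\epsilon$ in~\cite{BV15}, then there are no loops. Our proof covers both readings, since it needs only that every vertex has an outgoing arc.%
\footnote{This fails only if $N=1$ and loops are excluded. Then $\mu(G)=+\infty$ and (\ref{eq:arc}) is vacuous on $X$. The minimum value of the one bundle is $b(\bx_1)$, and its maximum value is the smallest upper bound given. We set this case aside.}

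\section{Best-Fit Virtual Valuation Functions}\label{sec:main}

Let $G$ be any directed graph on $N\ge1$ vertices, with real arc lengths, in which every vertex has an outgoing arc. We take (\ref{eq:arc}) as the definition of an $\epsilon$-approximate valuation on $G$. Let $b$ be any real function on the vertices; the case to keep in mind is (\ref{eq:b}). Define $f_0,\dots,f_N$ by
\begin{equation}\label{eq:f}
 f_0(\bx)=b(\bx)\enspace,\qquad
 f_{k+1}(\bx)=\max_{\by}\,\{f_k(\by)-\ell_{\bx,\by}\}\enspace,
\end{equation}
where the maximum is over the arcs $(\bx,\by)$ leaving $\bx$. Our candidates for the valuation and for the optimal error are
\begin{equation}\label{eq:v}
 v_\epsilon(\bx)=\max_{0\le k<N}\{f_k(\bx)-k\epsilon\}\enspace,\qquad
 \epsilon^*=\max_{\bx}\,\min_{0\le k<N}\frac{f_N(\bx)-f_k(\bx)}{N-k}\enspace.
\end{equation}
These have a simple meaning. Starting from $v\ge b$ and applying (\ref{eq:arc}) $k$ times gives the lower bound $f_k-k\epsilon$. So $v_\epsilon$ is the best of the first $N$ lower bounds, and $\epsilon^*$ is the least error at which the next bound adds nothing.

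\subsection{Tight Cycles and Approximate Valuations}

We first show that $\epsilon^*$ is the optimal error.

\begin{theorem}\label{thm:main}
Let $G$ have an arc leaving every vertex, and let $b$ be arbitrary. Then $\epsilon^*=-\mu(G)$. An $\epsilon$-approximate valuation exists if and only if $\mu(G)\ge-\epsilon$, and in that case $v_\epsilon$ is one.
\end{theorem}

\begin{proof}
Let $\epsilon\ge\epsilon^*$ and $v=v_\epsilon$. By the definition of $\epsilon^*$, each $\bx$ has some $k<N$ with $f_N(\bx)-N\epsilon\le f_k(\bx)-k\epsilon$. So the inequality $f_k-k\epsilon\le v$ holds for $k=N$ as well as for $k<N$. Given an arc $(\bx,\by)$, choose $k<N$ attaining the maximum that defines $v(\by)$. Then
\begin{equation}\label{eq:fit}
\begin{split}
 v(\by)-\ell_{\bx,\by}-\epsilon
 &\,=\, f_k(\by)-\ell_{\bx,\by}-(k+1)\epsilon\\
 &\,\le\, f_{k+1}(\bx)-(k+1)\epsilon \,\le\, v(\bx)\enspace.
\end{split}
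\end{equation}
Hence $v$ is $\epsilon$-approximate.

Now take $\epsilon=\epsilon^*$, and say that $\bx$ {\em has level $k$} if $v(\bx)=f_k(\bx)-k\epsilon$. (A vertex may have several levels.) At a vertex $\bx$ attaining the maximum that defines $\epsilon^*$, all $N$ ratios are at least $\epsilon$. So $f_N(\bx)-N\epsilon\ge v(\bx)$, and this vertex has level $N$. Next, let $\bx$ be any vertex of level $k+1$, where $0\le k<N$, and let $\by$ attain the maximum that defines $f_{k+1}(\bx)$. Then
\begin{equation}\label{eq:tight}
 v(\bx)\,=\,\bigl(f_k(\by)-k\epsilon\bigr)-\ell_{\bx,\by}-\epsilon
 \,\le\, v(\by)-\ell_{\bx,\by}-\epsilon\,\le\, v(\bx)\enspace.
\end{equation}
Equality holds throughout, so $\by$ has level $k$ and the arc $(\bx,\by)$ is tight. Descending from level $N$ to level $0$, we traverse $N$ consecutive tight arcs. There are only $N$ vertices, so these arcs contain a cycle $C^*$.

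Finally, sum (\ref{eq:arc}) around any cycle $C$, for any $\epsilon$ and any $\epsilon$-approximate valuation. The values cancel and leave $\mu(C)\ge-\epsilon$, with equality if every arc of $C$ is tight. Thus the condition $\mu(G)\ge-\epsilon$ is necessary. Applied to $v_{\epsilon^*}$, the same sum gives $\mu(G)\ge-\epsilon^*=\mu(C^*)\ge\mu(G)$. So $\epsilon^*=-\mu(G)$, and the condition is sufficient by (\ref{eq:fit}). \qed
\end{proof}

The case $\epsilon=0$ is the auction form of Afriat's theorem: the bids can be explained exactly if and only if no cycle has negative length.

\subsection{Extreme Virtual Valuation Functions}

Neither of the two extreme valuations requires a new construction.

\subsubsection{The Minimum Individually Rational Valuation.}
This is the function we already have.

\begin{theorem}\label{thm:min}
Let $G$ and $b$ be as in Theorem~\ref{thm:main}, and let $\epsilon\ge-\mu(G)$. Then $v_\epsilon$ is the pointwise minimum of the $\epsilon$-approximate valuations on $G$ that are at least $b$. Both $\mu(G)$ and $v_\epsilon$ can be found from $G$ and $b$ in $O(N^3)$ arithmetic operations.
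\end{theorem}

\begin{proof}
We know that $v_\epsilon$ is $\epsilon$-approximate, and $v_\epsilon\ge f_0=b$. Let $\omega\ge f_0$ be $\epsilon$-approximate. If $\omega\ge f_k-k\epsilon$, then (\ref{eq:arc}) gives, for every $\bx$,
\[
 \omega(\bx)\,\ge\,\max_{\by}\,\{\omega(\by)-\ell_{\bx,\by}\}-\epsilon
 \,\ge\, f_{k+1}(\bx)-(k+1)\epsilon\enspace.
\]
By induction, $\omega\ge v_\epsilon$. Evaluating (\ref{eq:f}) takes $O(N^3)$ operations, and evaluating (\ref{eq:v}) takes $O(N^2)$ more. \qed
\end{proof}

For the bidding graph, with $b$ as in (\ref{eq:b}), this is the minimum individually rational valuation. The graph is built from the bids in $O(nT^2)$ operations, and (\ref{eq:extend}) values any other bundle in $O(nT)$. Each $f_k(\bx)$ is a value of $b$ minus $k$ arc lengths, so for rational data all numbers have polynomial size. The algorithm therefore runs in polynomial time.

\subsubsection{The Maximum Valuation.}
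Here we are given constraints $v(\bx_i)\le\beta_i$ for the rounds $i$ in a set $I$. Changing signs turns them into lower bounds.

\begin{theorem}\label{thm:max}
Let $G$ be the bidding graph, let $\epsilon\ge-\mu(G)$, and let $I$ be non-empty. Among the $\epsilon$-approximate valuations obeying the constraints, one is maximum on every bundle. It can be found in polynomial time.
\end{theorem}

\begin{proof}
Fix $j\in I$. By (\ref{eq:arc}), the constraint $v(\bx_j)\le\beta_j$ implies that $v(\by)\le\beta_j+\ell_{\bx_j,\by}+\epsilon$ for every other $\by\in X$. After adding these redundant bounds, the constraints take the form $v\le u$ for a real function $u$ on $X$.

Reverse every arc of $G$, keeping its length. The new graph has the same cycle means, and still has an arc leaving every vertex. Moreover, $v$ satisfies (\ref{eq:arc}) in $G$ if and only if $-v$ satisfies it in the new graph. Theorem~\ref{thm:min} with $b=-u$ therefore finds the minimum $-v$, that is, the maximum $v$ on $X$. The right side of (\ref{eq:extend}) is non-decreasing in the values on $X$, so the largest extension of this $v$ is maximum on every bundle. \qed
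\end{proof}

This completes the proof of (i)--(iii). Theorems 3.3 and 3.4 of~\cite{BV15} are the case $\epsilon=-\mu(G)$, which is called ``$\mu$-approximate'' there.

\subsection{Earlier Proofs}\label{sec:compare}

Up to signs and the choice of $f_0$, the recurrence (\ref{eq:f}) and the identity $\epsilon^*=-\mu(G)$ are due to Karp~\cite{Kar78}. Schneider and Schneider~\cite{SS91} and Hartmann and Orlin~\cite{HO93} observed that his algorithm also yields vertex potentials. The expression for $v_\epsilon$ appears, as a formula for shortest path distances, in the notes of Zeh~\cite{Zeh}. Taking a maximum of iterates, as in (\ref{eq:fit}), is a familiar device for monotone maps; see Gaubert and Gunawardena~\cite{GG04}. Certifying a minimum mean by a potential and a tight cycle is also standard; see Young, Tarjan and Orlin~\cite{YTO91}. That the cycles on Karp's optimal $N$-arc walk have minimum mean was shown by Chaturvedi and McConnell~\cite{CM17}.

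What we contribute is the order of the argument. Written out in full, the usual route has the following steps.
\begin{enumerate}
\item Shift the lengths so that $\mu(G)=0$. Show, by deleting cycles from walks, that shortest walks exist and need fewer than $N$ arcs.
\item Show that the recurrence computes optimal $k$-arc walks, and hence distances.
\item Deduce one inequality in Karp's formula. For the other, continue a shortest path around a cycle of length zero, and show that the first $N$ arcs of the result form a shortest walk. Then undo the shift.
\item Show that distances to an added sink, or from an added source, satisfy (\ref{eq:arc}) and are extreme.
\end{enumerate}
The proof in~\cite{BV15} carries out the last step and quotes the results of the others. One can avoid the third step by computing a shortest $k$-arc closed walk at every vertex for every $k\le N$. Done directly, however, that takes $O(N^4)$ operations, and the other steps remain.

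In our proof, (\ref{eq:fit}) and the induction in Theorem~\ref{thm:min} correspond to the last step. The first three are replaced by the descent (\ref{eq:tight}). No walk is ever shortened, extended or compared with another, and the interpretation of $f_k$ by walks is never needed. We have not seen the argument arranged in this way, although something so elementary may be known to specialists.

\section{Certificates for Auction Bidding Rules}

The proof also lets an auctioneer justify each decision to accept or refuse a bid. For $\epsilon\ge0$, the {\em relaxed {\sc garp}-based bidding rule} of~\cite{BV15} requires that
\begin{equation}\label{eq:rule}
 \sum_{i=0}^{k}\bp_{t_i}\cdot(\bx_{t_{i+1}}-\bx_{t_i})\,\ge\,-(k+1)\epsilon
\end{equation}
for every sequence of rounds $t_0,\dots,t_k,t_{k+1}=t_0$. We recover Theorem 4.1 of~\cite{BV15}, with a witness in each case.

\begin{corollary}
Let $\epsilon\ge0$, let $G$ be the bidding graph, and let $b$ be as in~(\ref{eq:b}). If $\epsilon\ge\epsilon^*$, then the rule holds and $v_\epsilon$ is an individually rational $\epsilon$-approximate valuation. Otherwise the cycle $C^*$ gives a violation of the rule, and no $\epsilon$-approximate valuation exists.
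\end{corollary}

\begin{proof}
The claims about valuations are in Theorems~\ref{thm:main} and~\ref{thm:min}. If $\epsilon\ge\epsilon^*$, summing (\ref{eq:def}) for $v_\epsilon$ along the sequence gives (\ref{eq:rule}). Otherwise, for each arc of $C^*$ choose a round that attains its length. For these rounds the left side of (\ref{eq:rule}) is $-|C^*|\epsilon^*<-|C^*|\epsilon$. \qed
\end{proof}

\end{document}
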